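# A Short Proof of Almost Sure Convergence for a Stochastic Trust-Region Method with Inexact Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract:** SIRTR is a stochastic trust-region method with inexact restoration for minimizing a finite sum of smooth functions. Bellavia, Morini and Rebegoldi showed that the gradient of the objective tends to zero almost surely along its iterates. We give a short, self-contained proof of this theorem. We assume that the gradients are Lipschitz continuous, that the subsampled functions are bounded from below everywhere and from above along the iterates, and that the gradient estimate is accurate to the order of the trust-region radius with conditional probability at least a fixed number larger than one half. The proof rests on one linear recursion, satisfied by a power of the gradient norm divided by a power of the radius, and uses no martingale theory. It gives a stronger conclusion: the sum of the squared gradient norms has finite expectation.

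**Keywords:** trust-region methods; random models; inexact restoration; almost sure convergence

**MSC:** 65K05; 90C30; 90C15

## 1. Introduction

Many training problems in machine learning take the form

$$\min_{x\in\mathbb R^n} f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x), \tag{1}$$

with smooth losses $\phi_i$ and with $N$ so large that functions and gradients are best estimated from random subsamples. The stochastic inexact restoration trust-region (SIRTR) method of Bellavia, Krejić, Morini and Rebegoldi [1] treats the sample size as an additional unknown and controls it by inexact restoration [2]. Its expected iteration complexity was bounded in [1]. Later, Bellavia, Morini and Rebegoldi ([3], Theorem 3) proved that $\|\nabla f_N(X_k)\|\to0$ with probability one, under smoothness, boundedness and probabilistic accuracy assumptions.

The proof in [3] imports from [1] a uniform lower bound on the penalty parameter, the decrease of a suitably weighted Lyapunov function, and a criterion for successful iterations. It then follows the scheme of Bandeira, Scheinberg and Vicente [4] (see also [5]), which has three stages. A submartingale argument gives a liminf-type result. A second submartingale argument shows that the radii are summable over the iterations with a large gradient. Finally, an upcrossing argument turns the lower limit into a limit. This scheme is still used in recent work [6]. The pathwise alternative in [7] requires summable failure probabilities, which are not available here.

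In this paper, we replace all three stages with one inequality. For a suitable $s>0$, the quantity

$$V_k=\frac{\|\nabla f_N(X_k)\|^{2+s}}{\Delta_k^{s}},$$

where $\Delta_k$ is the trust-region radius, satisfies $\mathbb E(V_{k+1})\le\lambda\,\mathbb E(V_k)+K\,\mathbb E(\Delta_k^2)$ with $\lambda<1$. The reason is simple. When the gradient is large compared with the radius, one step barely changes it in relative terms, while the radius is more likely to grow than to shrink. Otherwise, $V_{k+1}$ is of order $\Delta_k^2$. Since the radii are square summable, we obtain, under the hypotheses of [3],

$$\mathbb E\Big(\sum_{k\ge0}\|\nabla f_N(X_k)\|^2\Big)<\infty ,$$

and almost sure convergence follows at once. We prove every property of SIRTR that we use. The lower bound on the penalty parameter is not needed, and neither are the second accuracy condition and the independence condition of [3].

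Several ingredients have precedents. Our preliminary lemmas streamline computations from [1], where the shifted merit function also appears. The separation of the iterations before and after full sample size is used in [8], and the summation of squared radii in [9]. The closest antecedent of our recursion that we know is due to Dzahini, Shashaani and Cartis ([6], Lemma 2.2). To bound sample complexity, they prove a moment contraction, up to a hitting time, for the ratio of a fixed tolerance to the radius, with a factor of the same form as our $\rho$ below. Drift conditions for the iterate normalized by the step size are used for evolution strategies in [10], and the gradient norm enters the Lyapunov function of [11]. Our contribution is the choice of $V_k$, which involves no tolerance or stopping time and leaves a summable remainder.

Section 2 recalls the method, Section 3 contains the proof, and Section 4 concludes.

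**Notations:** We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb P$ and $\mathbb E$ for probability and expectation. For a nonempty set $I\subseteq\{1,\dots,N\}$, we let $f_I=|I|^{-1}\sum_{i\in I}\phi_i$.

## 2. The SIRTR Method

SIRTR works with averages $f_M$ over samples of size $M$ and regards $M=N$ as a constraint. The violation of this constraint is measured by a function $h$.

**Assumption 1.** *The function $h:\{1,\dots,N\}\to\mathbb R$ is decreasing, with $h(N)=0$ and $h(M)>0$ for $M<N$.*

We set $\overline h=h(1)$ and $\underline h=h(N-1)>0$. Both [1] and [3] rely on the bound $h(M)\ge\underline h$. It is printed in [3] for $M\le N$, but is meant for $M<N$, as in [1].

At iteration $k$, the function $f_{N_k}$ is the average over the current sample, of size $N_k$, and $f_{N^t_{k+1}}$ is the average over a trial sample, of size $N^t_{k+1}$. Given a reference size $\widetilde N_{k+1}$, a gradient estimate $g_k$ and a step $p_k$, we define

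$$
\begin{aligned}
d_k&=h(N_k)-h(\widetilde N_{k+1}),\qquad m_k(p)=f_{N^t_{k+1}}(x_k)+g_k^Tp,\\
\mathrm{Pred}_k(\theta)&=\theta\big(f_{N_k}(x_k)-m_k(p_k)\big)+(1-\theta)d_k,\\
\mathrm{Ared}_k(\theta)&=\theta\big(f_{N_k}(x_k)-f_{N^t_{k+1}}(x_k+p_k)\big)+(1-\theta)\big(h(N_k)-h(N^t_{k+1})\big).
\end{aligned}
$$

---

**Algorithm 1** (SIRTR [1,3])

Given $x_0\in\mathbb R^n$, a sample of size $N_0$, and constants $\eta_1,\theta_0,r\in(0,1)$, $\gamma>1$, $\mu,\eta_2>0$, $0<\delta_0<\delta_{\max}$, repeat the following steps for $k=0,1,\dots$

1. **Reference sample size.** If $k=0$ or iteration $k-1$ was successful, choose $\widetilde N_{k+1}\in\{N_k,\dots,N\}$ with $h(\widetilde N_{k+1})\le rh(N_k)$. Otherwise, set $\widetilde N_{k+1}=\widetilde N_k$.

2. **Trial sample size.** If $N_k=N$, set $N^t_{k+1}=N$. Otherwise, choose $N^t_{k+1}$ with $h(N^t_{k+1})-h(\widetilde N_{k+1})\le\mu\delta_k^2$.

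3. **Trust-region model.** Draw a trial sample of size $N^t_{k+1}$ and a gradient sample $J_k$. Set $g_k=\nabla f_{J_k}(x_k)$ and $p_k=-\delta_kg_k/\|g_k\|$.

4. **Penalty parameter.** If $\mathrm{Pred}_k(\theta_k)\ge\eta_1d_k$, set $\theta_{k+1}=\theta_k$. Otherwise, set
$$\theta_{k+1}=\frac{(1-\eta_1)d_k}{m_k(p_k)-f_{N_k}(x_k)+d_k}.$$

5. **Acceptance test.** The iteration is *successful* if
$$\mathrm{Ared}_k(\theta_{k+1})\ge\eta_1\mathrm{Pred}_k(\theta_{k+1})\quad\text{and}\quad\|g_k\|\ge\eta_2\delta_k. \tag{2}$$
In that case, set $x_{k+1}=x_k+p_k$, $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$ and $N_{k+1}=N^t_{k+1}$, and make the trial sample the current one. Otherwise, set $x_{k+1}=x_k$, $\delta_{k+1}=\delta_k/\gamma$ and $N_{k+1}=N_k$, and keep the current sample.

---

If $g_k=0$, we take $p_k=0$, and the iteration is unsuccessful. In all cases,

$$\|x_{k+1}-x_k\|\le\delta_k\le\delta_{\max},\qquad \delta_k/\gamma\le\delta_{k+1}\le\gamma\delta_k. \tag{3}$$

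## 3. Convergence Analysis

Since the samples are random, so are the iterates $X_k$, the radii $\Delta_k$ and the gradient estimates $G_k$. Their realizations are $x_k$, $\delta_k$ and $g_k$.

### 3.1. Preliminary Results

The results of this subsection hold for every realization, with constants that do not depend on the realization. The next two assumptions are those of [3].

**Assumption 2.** *The functions $\phi_i$ are continuously differentiable. There are constants $f_{low},f_{up}$ and a set $\Omega\subseteq\mathbb R^n$ containing all iterates such that every sample average satisfies $f_I\ge f_{low}$ on $\mathbb R^n$ and $f_I\le f_{up}$ on $\Omega$.*

**Assumption 3.** *The gradients $\nabla\phi_i$ are Lipschitz continuous. We let $L>0$ be a common Lipschitz constant.*

Put $B=f_{up}-f_{low}$. By Assumption 3, every sample average satisfies

$$f_I(x+p)\le f_I(x)+\nabla f_I(x)^Tp+\tfrac L2\|p\|^2. \tag{4}$$

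Taking $x=x_k$ and $p=-\nabla f_I(x_k)/L$, and using Assumption 2, we get

$$\|\nabla f_I(x_k)\|\le g_{\max}:=\sqrt{2LB}. \tag{5}$$

We will use the following fact twice. If $u_k,e_k$ are non-negative numbers and $q\in(0,1)$, then

$$u_{k+1}\le qu_k+e_k\ \text{ for all }k\ge0\quad\Longrightarrow\quad\sum_{k\ge0}u_k\le\frac{u_0+\sum_{k\ge0}e_k}{1-q}. \tag{6}$$

Indeed, each partial sum $U$ of the $u_k$ satisfies $U\le u_0+qU+\sum_ke_k$.

The first lemma records the effect of Steps 1–4.

**Lemma 1.** *Let Assumption 1 hold and set $\tau=\eta_1(1-r)\underline h$. For every $k$, we have $0<\theta_{k+1}\le\theta_k<1$. Moreover:*

*(i) if $N_k=N$, then $\widetilde N_{k+1}=N^t_{k+1}=N_{k+1}=N$ and $\mathrm{Pred}_k(\theta_{k+1})=\theta_{k+1}\delta_k\|g_k\|$;*

*(ii) if $N_k<N$, then $\mathrm{Pred}_k(\theta_{k+1})\ge\tau$.*

**Proof.** The inequality $h(\widetilde N_{k+1})\le rh(N_k)$ holds for all $k$, because it is imposed at the start and after each success, and a failure changes neither side. Suppose inductively that $\theta_k\in(0,1)$.

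If $N_k=N$, the three sample sizes in (i) equal $N$. Hence $d_k=0$ and $\mathrm{Pred}_k(\theta)=\theta\delta_k\|g_k\|$, so Step 4 leaves $\theta_k$ unchanged.

If $N_k<N$, then $d_k\ge(1-r)\underline h>0$. The function $\mathrm{Pred}_k$ is affine, with $\mathrm{Pred}_k(0)=d_k>\eta_1d_k$. If the test in Step 4 fails, then $\theta_{k+1}$ is the solution of $\mathrm{Pred}_k(\theta)=\eta_1d_k$, which therefore lies in $(0,\theta_k)$. Whether or not the test fails, $\mathrm{Pred}_k(\theta_{k+1})\ge\eta_1d_k\ge\tau$. □

Next, we show that the radii are square summable.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There is a constant $D$ such that $\sum_{k\ge0}\delta_k^2\le D$ for every realization.*

**Proof.** Let

$$\psi_k=\theta_k\big[f_{N_k}(x_k)-f_{low}+\overline h-h(N_k)\big]+h(N_k).$$

The bracket is non-negative, and $0\le\psi_k\le B+\overline h$. Since $\theta_k\ge\theta_{k+1}$,

$$\psi_k-\psi_{k+1}\ge\theta_{k+1}\big(f_{N_k}(x_k)-f_{N_{k+1}}(x_{k+1})\big)+(1-\theta_{k+1})\big(h(N_k)-h(N_{k+1})\big).$$

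The right-hand side is zero at a failure and equals $\mathrm{Ared}_k(\theta_{k+1})$ at a success. By (2) and Lemma 1, $\psi_k$ never increases, and it drops by at least $\eta_1\tau$ at each success with $N_k<N$. Hence there are at most $(B+\overline h)/(\eta_1\tau)$ such successes.

Once $N_k=N$, the sample size stays equal to $N$. At each success from then on, we may cancel $\theta_{k+1}>0$ in (2) to get

$$f_N(x_k)-f_N(x_{k+1})\ge\eta_1\delta_k\|g_k\|\ge\eta_1\eta_2\delta_k^2 .$$

Failures do not move the iterate, so these decreases add up to at most $B$. If $\mathcal S$ denotes the set of all successful iterations, we conclude that

$$\sum_{k\in\mathcal S}\delta_k^2\le\frac{\delta_{\max}^2(B+\overline h)}{\eta_1\tau}+\frac{B}{\eta_1\eta_2}.$$

Finally, $\delta_{k+1}^2\le\gamma^{-2}\delta_k^2+e_k$, where $e_k=\gamma^2\delta_k^2$ for $k\in\mathcal S$ and $e_k=0$ otherwise. The claim follows from (6). □

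The last lemma says that an accurate gradient estimate enlarges the radius whenever the radius is small compared with the true gradient.

**Lemma 3.** *Let Assumptions 1–3 hold and let $\nu>0$. For every sufficiently large constant $c$, every realization and every $k$,*

$$\|g_k-\nabla f_N(x_k)\|\le\nu\delta_k\ \text{ and }\ \|\nabla f_N(x_k)\|\ge c\,\delta_k\quad\Longrightarrow\quad\delta_{k+1}=\gamma\delta_k .$$

**Proof.** The hypotheses and (5) give $\|g_k\|\ge(c-\nu)\delta_k$ and $\delta_k\le g_{\max}/c$. So, for $c$ above a threshold that depends only on the constants of the problem and of the algorithm and on $\nu$, we have $\|g_k\|\ge\eta_2\delta_k$, $\gamma\delta_k\le\delta_{\max}$, and

$$\big(\nu+\tfrac L2\big)\delta_k\le(1-\eta_1)\|g_k\|,\qquad 2g_{\max}\delta_k+\big(\tfrac L2+\mu\big)\delta_k^2\le(1-\eta_1)\tau. \tag{7}$$

It remains to check the first condition in (2). Writing $\theta=\theta_{k+1}$ and $R=\mathrm{Pred}_k(\theta)-\mathrm{Ared}_k(\theta)$, this condition reads $R\le(1-\eta_1)\mathrm{Pred}_k(\theta)$. By the definitions and (4),

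$$
\begin{aligned}
R&=\theta\big(f_{N^t_{k+1}}(x_k+p_k)-m_k(p_k)\big)+(1-\theta)\big(h(N^t_{k+1})-h(\widetilde N_{k+1})\big)\\
&\le\theta\big(\|\nabla f_{N^t_{k+1}}(x_k)-g_k\|\,\delta_k+\tfrac L2\delta_k^2\big)+(1-\theta)\big(h(N^t_{k+1})-h(\widetilde N_{k+1})\big).
\end{aligned}
$$

If $N_k=N$, the trial sample is the full one and the last term vanishes, so $R\le\theta(\nu+\frac L2)\delta_k^2$. If $N_k<N$, then (5) and Step 2 give $R\le2g_{\max}\delta_k+(\frac L2+\mu)\delta_k^2$. In both cases, (7) and Lemma 1 yield $R\le(1-\eta_1)\mathrm{Pred}_k(\theta)$. □

### 3.2. Main Convergence Results

Fix $\nu>0$ and consider the event

$$\mathcal G_k=\{\|G_k-\nabla f_N(X_k)\|\le\nu\Delta_k\}.$$

**Assumption 4.** *There is $\pi\in(\frac12,1]$ such that $\mathbb P(\mathcal G_k\mid X_k,\Delta_k)\ge\pi$ almost surely, for all $k\ge0$.*

This is implied by Assumption 4 of [3]. There, $\mathcal G_k$ and a second accuracy event, concerning $\nabla f_{N^t_{k+1}}(X_k)$, have probabilities $\pi_1$ and $\pi_2$ conditioned on a $\sigma$-algebra $\mathcal F_{k-1}$, with $\pi_1\pi_2>\frac12$. In particular, $\pi_1>\frac12$. The $\sigma$-algebra $\mathcal F_{k-1}$ is written in [3] in terms of the earlier gradient estimates and stands for the past of the algorithm, so that $X_k$ and $\Delta_k$ are $\mathcal F_{k-1}$-measurable. This reading is explicit in [1] and is used in the proofs of [3]; see ([12], Remark 2.3) for the same point in direct search. The tower property then gives our assumption with $\pi=\pi_1$.

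**Theorem 1.** *Let Assumptions 1–4 hold. Then*

$$C:=\mathbb E\Big(\sum_{k\ge0}\|\nabla f_N(X_k)\|^2\Big)<\infty .$$

**Proof.** Define $s>0$ by $\gamma^s=2\pi$. Since $\pi(1-\pi)<\frac14$,

$$\rho:=\pi\gamma^{-s}+(1-\pi)\gamma^s=\tfrac12+2\pi(1-\pi)<1 .$$

Fix $c$ so large that Lemma 3 applies and $\lambda:=(1+L/c)^{2+s}\rho<1$. Let

$$A_k=\|\nabla f_N(X_k)\|,\qquad V_k=\frac{A_k^{2+s}}{\Delta_k^s},\qquad
\Xi_k=\begin{cases}\gamma^{-s}&\text{on }\mathcal G_k,\\ \gamma^{s}&\text{otherwise.}\end{cases}$$

By (3) and Assumption 3, we always have $A_{k+1}\le A_k+L\Delta_k$ and $\Delta_{k+1}^{-s}\le\gamma^s\Delta_k^{-s}$. There are two cases.

- If $A_k<c\Delta_k$, then $A_{k+1}\le(c+L)\Delta_k$. Hence $V_{k+1}\le K\Delta_k^2$, where $K=\gamma^s(c+L)^{2+s}$.
- If $A_k\ge c\Delta_k$, then $A_{k+1}\le(1+L/c)A_k$, and Lemma 3 gives $\Delta_{k+1}^{-s}\le\Xi_k\Delta_k^{-s}$. Hence $V_{k+1}\le(1+L/c)^{2+s}\,\Xi_kV_k$.

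In both cases,

$$V_{k+1}\le(1+L/c)^{2+s}\,\Xi_kV_k+K\Delta_k^2 .$$

Now $V_k$ is a function of $(X_k,\Delta_k)$, and $\mathbb E(\Xi_k\mid X_k,\Delta_k)\le\rho$ by Assumption 4. Taking expectations, we obtain

$$\mathbb E(V_{k+1})\le\lambda\,\mathbb E(V_k)+K\,\mathbb E(\Delta_k^2). \tag{8}$$

As $V_0$ is a constant, all these expectations are finite. By (6) and Lemma 2,

$$\sum_{k\ge0}\mathbb E(V_k)\le\frac{V_0+KD}{1-\lambda}.$$

Finally, $A_k^2\le\Delta_k^2$ if $A_k\le\Delta_k$, and $A_k^2\le V_k$ otherwise. Therefore

$$C\le D+\frac{V_0+KD}{1-\lambda}<\infty. \qquad\square$$

The main theorem of [3] is an immediate consequence.

**Theorem 2.** *Let Assumptions 1–4 hold. Then the iterates of Algorithm 1 satisfy*

$$\mathbb P\Big(\lim_{k\to\infty}\|\nabla f_N(X_k)\|=0\Big)=1 .$$

**Proof.** By Theorem 1, the series $\sum_k\|\nabla f_N(X_k)\|^2$ converges almost surely, so its terms tend to zero almost surely. □

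Theorem 1 also gives a complexity bound. For every $\epsilon>0$, the number of indices $k$ with $\|\nabla f_N(X_k)\|>\epsilon$ is at most $\epsilon^{-2}\sum_k\|\nabla f_N(X_k)\|^2$, so its expectation is at most $C\epsilon^{-2}$. In particular, this bounds the expected index of the first iterate with gradient norm at most $\epsilon$, which is the quantity studied in [1].

## 4. Conclusions

Under the assumptions of [3], we have derived the almost sure convergence of SIRTR from two elementary properties of the radii, Lemmas 2 and 3, and from the recursion (8). The same argument shows that the squared gradient norms are summable in expectation. It uses only the accuracy of the gradient estimate that defines the step. The strict inequality $\pi>\frac12$, which [3] also requires, is needed for the contraction in (8). Our proof therefore does not cover the boundary case $\pi=\frac12$, treated in [4] for exact function values.
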